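# Minimax Estimation without Modeling the Nonignorable Missingness Mechanism: A Schur Multiplier Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a parametric regression model with a nonignorably missing outcome and a shadow variable. The missingness mechanism is an arbitrary function of the outcome and of $d$ other continuous covariates, bounded away from zero and one. Zhao and Ma avoid estimating it by smoothing over those covariates. We ask how much smoothness is needed when all densities are bounded above and below.

For one-parameter exponential families and no smoothness at all, we find the minimax risk up to constants. A uniformly consistent estimator exists if and only if the sufficient statistic is not a Schur multiplier. These results need one inequality between the bounds on the mechanism and on the shadow variable density, and the criterion can fail when that inequality is strictly reversed. In every dimension, the rate $1/\log N$ and every rate $N^{-\gamma}$ with $0<\gamma<1/2$ occur, but $N^{-1/2}$ does not.

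Suppose next that the covariate density has smoothness $s<d/2$ and the outcome model is free of the $d$ covariates. Under the same inequality, the best exponent among exponential families that are $\alpha$-Hölder in a bounded outcome, $0<\alpha<1/2$, is $\max\{2s/(2s+d),\ 1/2-\alpha(1-2s/d)\}$. Thus a rough outcome model can beat the familiar exponent $2s/(2s+d)$.

## 1 Introduction

When the chance of observing an outcome depends on the outcome itself, the missingness is nonignorable and a complete case analysis is generally biased. A common source of identification is a shadow variable $Z$, which predicts the outcome $Y$ but is unrelated to missingness given $Y$ and the remaining covariates $U$ (Wang et al., 2014; Miao and Tchetgen Tchetgen, 2016).

Even with a shadow variable, a model for the mechanism is hard to check, so methods that need no such model are attractive. Examples include pairwise and pseudo-likelihood methods (Liang and Qin, 2000; Tang et al., 2003; Zhao and Shao, 2015). Zhao and Ma (2019) insert an arbitrary working mechanism into the efficient score and obtain a root-$N$ estimator of a regression parameter $\beta$. When $U$ is continuous and $d$-dimensional, their procedure smooths over $U$, and their bandwidth conditions require a kernel of order greater than $d$. Freedom from assumptions on the mechanism is thus paid for with smoothness of the covariate distribution.

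Existing minimax theory suggests that such a payment is unavoidable. Without smoothness, a mean under ignorable missingness has no uniformly consistent estimator (Robins and Ritov, 1997), and conditional independence cannot be tested (Shah and Peters, 2020). With total nuisance smoothness $s<d/2$, the benchmark rate is $N^{-2s/(2s+d)}$ (Robins et al., 2008, 2009). Rough covariate densities can make related problems harder still (Aronow and Lopatto, 2026; Hou and Li, 2026). Jin et al. (2025) show that the shape of the noise can improve on doubly robust rates, but their gain relies on accurate nuisance estimates.

We show that in the shadow variable model the answer depends on the outcome model, and that the payment can sometimes be avoided. To see why, suppose the outcome density $f_\beta$ is free of $u$. The complete cases $(Y,Z)$ then have density proportional to $f_\beta W$, where

$$W(y,z)=\int \pi(y,u)f_X(u,z)\,du ,$$

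$\pi$ is the mechanism and $f_X$ is the covariate density. However rough $\pi$ and $f_X$ are, $W$ is an inner product of a bounded vector indexed by $y$ and a bounded vector indexed by $z$. Such functions are called Schur multipliers, and not every bounded function is one. The nuisance functions can therefore imitate some changes in $\beta$ but not others.

Our results assume that all densities are bounded above and below.

- Theorem 1 gives the exact minimax rate without smoothness for every one-parameter exponential family. Its upper bound needs an inequality between the nuisance bounds, and Theorem 2 shows that the threshold in this inequality is sharp.
- Theorem 3 treats general parametric models and Hölder covariate densities, with logarithmic losses. Theorem 4 locates a phase transition in the roughness of the outcome model. Their upper bounds need the same inequality, and their lower bounds under positive smoothness are for outcome models free of $u$.
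- Theorems 5 and 6 give explicit estimators in two examples, without that inequality.

Several of our tools are borrowed.

- Estimation by tests between convex hulls is due to Le Cam (1973), Birgé (1983) and Donoho and Liu (1991).
- The norm we use is Grothendieck's factorization norm (Pisier, 2012). Tsirelson (1987) related it to hidden variable models, and Linial and Shraibman (2009) used approximate versions of it in communication complexity.
- Our lower bound uses Krivine's (1979) device of inverting a Gaussian correlation by a power series, and a count of sparse clusters as in Shen et al. (2020).

To our knowledge, the link between this norm and minimax rates for missing data is new, as are the multiscale construction that establishes it and the resulting phase transition.

Section 2 introduces the model and the norm. Section 3 treats the case of no smoothness, and Section 4 the general case. Section 5 presents the explicit estimators, and Section 6 lists what remains open. Proofs are in the Appendix.

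## 2 Notations and Assumptions

We observe $N$ independent copies of $(X,R,RY)$, where $X=(U,Z)$ and $R$ indicates that $Y$ is observed. The shadow variable assumption is

$$\operatorname{pr}(R=1\mid y,u,z)=\pi(y,u).$$

Here $U\in[0,1]^d$ with $d\ge1$. The variables $Y$ and $Z$ lie in Euclidean Borel sets $\mathcal Y\subset\mathbb R$ and $\mathcal Z$, which carry known probability measures $\mu$ and $\nu$. All densities and $L^2$ norms refer to $\mu$, $\nu$ and Lebesgue measure.

The density of $Y$ given $X$ is $f_\beta(y,x)$, with $\beta\in\mathcal B$. We write $f_X(u,z)=f_U(u)q(z,u)$, where $q$ is the density of $Z$ given $U$. The following two conditions hold throughout.

**(A1)** The set $\mathcal B\subset\mathbb R^p$ is compact, $\|\log f_\beta\|_\infty\le L_0$, and $\|\log f_\beta-\log f_{\beta'}\|_\infty\le L_0|\beta-\beta'|$.

**(A2)** The nuisance functions are measurable and satisfy $\delta\le\pi\le1-\delta$, $1-\tau\le q\le1+\tau$ and $1/L\le f_U\le L$. Here $0<\delta<1/2$, $0<\tau<1$ and $L\ge2$.

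For $s>0$ we also require that $f_X(\cdot,z)$ have Hölder norm of order $s$ at most $L$, for every $z$. For integer $s$, this refers to Lipschitz derivatives of order $s-1$. The value $s=0$ means that no such requirement is made. No smoothness is ever imposed on $\pi$. The minimax risk is

$$\mathcal R_N(s)=\inf_{\widehat\beta}\ \sup_{\beta,\pi,f_X}E|\widehat\beta-\beta| .$$

Some upper bounds use a third condition, which we cite whenever it is needed.

**(A3)** $\tau^2<4\delta(1-\delta)$.

For example, if $0.2\le\pi\le0.8$, then (A3) allows any $\tau<0.8$.

Our main special case is the exponential family

$$f_\beta(y,x)=f_0(y,x)\exp\{\beta T(y,x)-\kappa_\beta(x)\},\qquad \beta\in[-1,1], \tag{2.1}$$

where $T$ and $\log f_0$ are known and bounded, $\|T\|_2>0$, and $\kappa_\beta$ normalizes the density. Positive constants $c$ and $C$ may depend on the outcome model and on $d,s,\delta,\tau,L$. Risk bounds are for all sufficiently large $N$. A number $h$ is called dyadic if $h=2^{-j}$ for an integer $j\ge0$.

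For a finite matrix $A$, define

$$\|A\|_S=\min\Big\{\max_i|a_i|\,\max_j|b_j| :\ A_{ij}=a_i^{\rm T}b_j\Big\},$$

where the vectors may have any dimension. This is the Schur multiplier norm, also called the $\gamma_2$ norm.

We extend it to kernels, by which we mean square integrable functions $A(y,u,z)$. Fix increasing sequences of finite partitions that generate the Borel sets of $\mathcal Y$ and $\mathcal Z$, and ignore null cells. Let $A^{[m]}$ be the average of $A$ over products of level-$m$ cells and dyadic cubes of side $2^{-m}$. On each cube, $A^{[m]}$ is a matrix. Define $\|A\|_S$ as the supremum of the norms of these matrices over all cubes and all $m$. We call $A$ a *Schur multiplier* if $\|A\|_S<\infty$.

We use three elementary properties, verified in Appendix A.1.

**(S1)** If $A=a(y,u)^{\rm T}b(z,u)$, then $\|A\|_S\le\sup|a|\sup|b|$. In particular, $\|A\|_S\le k^{1/2}\|A\|_\infty$ if $A$ involves $y$, or $z$, only through a function with $k$ values.

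**(S2)** $\|A\|_\infty\le\|A\|_S$, and $\|AB\|_S\le\|A\|_S\|B\|_S$ for pointwise products. Balls of $\|\cdot\|_S$ are convex and closed in $L^2$. The norm is not increased by passing to $A^{[m]}$ or by averaging over $z$ or $u$.

**(S3)** If $g(y,z)$ has norm $\|g\|_{\rm op}$ as an integral operator from $L^2(\nu)$ to $L^2(\mu)$, then $|\langle g,A\rangle|\le\|g\|_{\rm op}\|A\|_S$.

Two lemmas underlie the paper. The first limits what the nuisance functions can imitate.

**Lemma 1.** *Assume (A3). Let $W=\sum_l w_l(u)\pi_l(y,u)q_l(z,u)$ be a finite sum, where $\pi_l$ and $q_l$ obey (A2), $w_l\ge0$, and $1/L'\le\sum_lw_l\le L'$. Then $\|1/W\|_S$ and $\|\log W\|_S$ are bounded by a constant depending only on $\delta,\tau,L'$.*

The second is a converse, and it does not need (A3).

**Lemma 2.** *For each $s\ge0$ there is $c_0>0$ with the following property. Suppose that*

$$\Lambda:=\log (f_{\beta_2}/f_{\beta_1})=a(y,u)+\sum_{j=1}^JA_j+B,$$

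*where $A_j$ is constant in $u$ on each dyadic cube of side $h_j$, and $Nh_j^d\le c_0$. Put $\sigma_j=\sup_u\|A_j(\cdot,u,\cdot)\|_2$. If*

$$\|\Lambda\|_\infty+\|a\|_\infty+N^{1/2}\|B\|_2+\sum_{j=1}^J\Big\{(h_j^{-s}\|A_j\|_S)^{1/2}+Nh_j^{d/2}\sigma_j\Big\}\le c_0, \tag{2.2}$$

*then $\mathcal R_N(s)\ge|\beta_1-\beta_2|/4$.*

## 3 Minimax Risk without Smoothness

In this section $s=0$ and the outcome model is (2.1). The key quantity is

$$\Gamma_N=\inf_A\big\{\|A\|_S+N^{1/2}\|T-A\|_2\big\}.$$

It is nondecreasing in $N$ and at least $\|T\|_2$.

### 3.1 Estimation Procedure

The sample average of $Rg(Y,X)$ is unbiased for $\langle g,f_\beta\pi f_X\rangle$. We use such averages to compare ranges of $\beta$, without estimating either nuisance function.

**Algorithm 1.**

*Step 1.* Divide $[-1,1]$ into $J=\lceil\Gamma_N\rceil$ consecutive intervals $I_1,\dots,I_J$ of equal length. Form three disjoint batches of $n=\lfloor N/3\rfloor$ observations.

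*Step 2.* Let $\mathcal C_k$ be the convex hull of all functions $f_\beta\pi f_X$ with $\beta\in I_k$ and nuisance functions obeying (A2). Let $\eta_{kl}$ be the $L^2$ distance between $\mathcal C_k$ and $\mathcal C_l$. If $\eta_{kl}>0$, choose a hyperplane with unit normal $g_{kl}$ that separates the two sets and is at distance $\eta_{kl}/2$ from each.

*Step 3.* In each batch, compare $n^{-1}\sum_iR_ig_{kl}(Y_i,X_i)$ with the level of the hyperplane, and vote for $k$ or $l$ accordingly. The index with more votes defeats the other. If $\eta_{kl}=0$, the smaller index wins.

*Step 4.* Let $D_k$ be the largest $|k-l|$ such that $l$ defeats $k$, or zero if there is no such $l$. Return the midpoint of an interval minimizing $D_k$.

### 3.2 Theoretical Property

**Theorem 1.** *For the family (2.1), $\mathcal R_N(0)\ge c/\Gamma_N$. Under (A3), Algorithm 1 has maximal risk at most $C/\Gamma_N$, so that*

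$$\mathcal R_N(0)\asymp1/\Gamma_N .$$

As an example, let $\mu$ and $\nu$ be uniform on $[1,2]$, and take

$$f_0=1,\qquad T(y,z)=\sum_{k\ge1}2^{-\alpha k}\cos(2^kyz),\qquad0<\alpha<1/2. \tag{3.1}$$

This replaces the usual statistic $yz$ by a Weierstrass function of it. The density is $\alpha$-Hölder and positive, and the score is bounded.

**Corollary 1.** *Consider the family (2.1).*

*(i) If $T$ is a Schur multiplier, then $\liminf\mathcal R_N(0)>0$. If it is not and (A3) holds, then $\mathcal R_N(0)\to0$.*

*(ii) In every case, $N^{1/2}\mathcal R_N(0)\to\infty$.*

*(iii) $T$ is a Schur multiplier if $\mathcal Y$ or $\mathcal Z$ is finite. The same holds if $\mathcal Y$ is bounded and $T$ is Hölder in $y$ with exponent above $1/2$, uniformly in $x$.*

*(iv) For the model (3.1), under (A3), $\mathcal R_N(0)\asymp N^{-(1/2-\alpha)}$ for every $d$.*

**Remark 1.** Part (iii) covers logistic regression on a bounded covariate, and a lower bound carries over to every larger outcome model. For such models, uniform consistency requires restrictions beyond (A2), whatever the estimator. This does not conflict with Zhao and Ma (2019), whose limit theorems concern a fixed distribution. Part (iv) shows that other outcome models need no smoothness and come arbitrarily close to the exponent $1/2$.

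The threshold in (A3) cannot be raised.

**Theorem 2.** *If $\tau^2>4\delta(1-\delta)$, there is a family (2.1) on countable sets $\mathcal Y$ and $\mathcal Z$ such that $\|T\|_S=\infty$ and $\mathcal R_N(0)\ge1/2$ for every $N$.*

Beyond the threshold, a mixture $W$ can be bounded away from zero while $\log W$ fails to be a Schur multiplier. This is an analogue of the Wiener–Pitt phenomenon in harmonic analysis; see Nikolski (1999).

## 4 Minimax Risk under General Smoothness

We now allow any model obeying (A1) and any $s\ge0$. A small change in $\log f_\beta$ that is a function of $(y,u)$ can be absorbed into the mechanism. We therefore center a log likelihood ratio $\Lambda$ as $\Lambda^\circ=\Lambda-\int\Lambda\,d\nu$, and define

$$\rho_N(\Lambda)=\|\Lambda\|_\infty+\sup_{h}\ \inf_A\big\{h^{-s}\|A\|_S+Nh^{d/2}\|\Lambda^\circ-A\|_2\big\}, \tag{4.1}$$

$$\omega_N(t)=\sup\big\{|\beta-\beta'|:\ \rho_N(\log f_{\beta'}-\log f_\beta)\le t\big\}.$$

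The supremum in (4.1) is over dyadic $h\le N^{-1/d}$.

For $s>0$, let $K_h(u,u')$ be the kernel of the orthogonal projection onto functions that are polynomials of degree less than $s$ on each dyadic cube of side $h$. It is symmetric, bounded by $Ch^{-d}$, and zero unless $u$ and $u'$ share a cube. The function $f_h(u,z)=\int K_h(u,u')f_X(u',z)\,du'$ satisfies $|f_h-f_X|\le Ch^s$.

On a batch of size $n$, the statistic

$$\frac1{n(n-1)}\sum_{i\ne j}R_i\,g(Y_i,U_i,Z_i,Z_j)K_h(U_i,U_j) \tag{4.2}$$

is unbiased for $\langle g,M\rangle$, where

$$M(y,u,z,z')=f_\beta(y,u,z)\pi(y,u)f_X(u,z)f_h(u,z').$$

For $s=0$ we keep the averages of Section 3, with $M=f_\beta\pi f_X$.

**Algorithm 2.**

*Step 1.* Take a $1/N$-net of $\mathcal B$ with at most $CN^p$ points. Form $m$ disjoint batches of size $n=\lfloor N/m\rfloor$, where $m$ is the least odd integer above $8(p+1)\log N$.

*Step 2.* Fix a large constant $C_*$. For each pair of net points whose log likelihood ratio has $\rho_n>C_*$, choose $h\le n^{-1/d}$ for which the infimum in the definition of $\rho_n$ exceeds $C_*/2$.

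*Step 3.* For each such pair, separate the two convex hulls of possible functions $M$ as in Algorithm 1. Decide between the two points by a majority vote of the batches.

*Step 4.* Return an undefeated net point, or an arbitrary one if none exists.

**Theorem 3.** *Let $s\ge0$.*

*(i) Under (A3), Algorithm 2 has maximal risk at most $\omega_n(C_*)+C/N$, where $n\asymp N/\log N$.*

*(ii) $\mathcal R_N(0)\ge\omega_N(c)/4$. If $s>0$ and the outcome model is free of $u$, then $\mathcal R_N(s)\ge\omega_N(c/\log^2N)/4$.*

**Remark 2.** Suppose that $\|(\log f_{\beta'}-\log f_\beta)^\circ\|_2\ge c|\beta-\beta'|$. Using only $\|A\|_S\ge\|A\|_2$ and optimizing over $h$ in (4.1), part (i) gives the rate $(N/\log N)^{-\min\{1/2,\,2s/(2s+d)\}}$ under (A3). This is the familiar exponent. Any improvement on it comes from the gap between the two norms.

To quantify the improvement, for $0\le s<d/2$ put

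$$\alpha^*=\frac d{2d+4s},\qquad \gamma=\max\Big\{\frac{2s}{2s+d},\ \frac12-\alpha\Big(1-\frac{2s}d\Big)\Big\}.$$

The second term is strictly larger exactly when $\alpha<\alpha^*$.

**Theorem 4.** *Let $0\le s<d/2$, and consider a family (2.1) that is free of $u$.*

*(i) $N^{1/2}\mathcal R_N(s)\to\infty$.*

*(ii) Suppose $\mathcal Y$ is bounded and $T$ is $\alpha$-Hölder in $y$, uniformly in $z$, with $0<\alpha\le1$. Then $\mathcal R_N(s)\ge cN^{-\gamma}$ if $\alpha\ne\alpha^*$, and $\mathcal R_N(s)\ge cN^{-\gamma}/\log^2N$ if $\alpha=\alpha^*$.*

*(iii) For the model (3.1), under (A3), $\mathcal R_N(s)\le C(N/\log N)^{-\gamma}$.*

Thus no family in part (ii) with $\alpha\ge\alpha^*$ beats the exponent $2s/(2s+d)$. For each $\alpha<\alpha^*$ one does under (A3), and $\gamma$ is the best exponent possible.

## 5 Other Estimators

Algorithms 1 and 2 rely on separating hyperplanes in a function space. In two examples we can write down rate-optimal estimators directly, and (A3) is not needed. In both, $\mu$ and $\nu$ are uniform on $[0,1]$.

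First, take $T=1(y>z)$ in (2.1), with any $f_0$. Then $\beta$ is a jump in the log density at the point where the outcome crosses the shadow variable. One may think of a wage distribution that jumps at the previous year's wage. Define

$$S_\pm=\frac1N\sum_{i=1}^N\frac{R_i\,1\{\pm(Y_i-Z_i)>1/N\}}{|Y_i-Z_i|\,f_0(Y_i,X_i)},$$

and let $\widehat\beta_{\rm jump}$ be the smallest minimizer of $|e^{-b}S_+-S_-|$ over $b\in[-1,1]$. When both sums are positive, this is $\log(S_+/S_-)$ truncated to $[-1,1]$.

**Theorem 5.** *In the jump model, $\mathcal R_N(0)\asymp1/\log N$, and $\widehat\beta_{\rm jump}$ attains this rate.*

The logarithm has the same source as the logarithmic norm of triangular truncation (Kwapień and Pełczyński, 1970).

Second, divide the binary digits of $y$ into consecutive blocks $(y_{k0},\dots,y_{kk})$, $k\ge1$, and do the same for $z$. In (2.1), take

$$f_0=1,\qquad T=\sum_{k\ge1}2^{-\alpha k}H_k,\qquad H_k(y,z)=(-1)^{y_{k0}+\sum_{i=1}^ky_{ki}z_{ki}},\qquad0<\alpha<1/2. \tag{5.1}$$

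The sign $H_k$ is essentially the inner product function that Chor and Goldreich (1988) used to extract nearly unbiased bits from two biased sources. Let $\widehat\beta_{\rm sign}$ be the smallest minimizer of $|\Psi_N(b)|$ over $[-1,1]$, where

$$\Psi_N(b)=\frac1{N(N-1)}\sum_{i\ne j}R_iK_h(U_i,U_j)e^{-bT(Y_i,Z_i)}\{H_k(Y_i,Z_i)-H_k(Y_i,Z_j)\}.$$

The tuning parameters are

$$
\begin{aligned}
&2^k\asymp N^{1-2s/d},\quad h\asymp N^{-1/d} &&\text{if }\alpha<\alpha^*,\\
&k\text{ a large constant},\quad h\asymp N^{-2/(2s+d)} &&\text{if }\alpha\ge\alpha^*.
\end{aligned}\tag{5.2}
$$

For this estimator with $s=0$, we instead set $h=1$ and $K_h\equiv1$, so that $U$ is not used at all.

**Theorem 6.** *In the model (5.1) with $0\le s<d/2$, the maximal risk of $\widehat\beta_{\rm sign}$ is at most $CN^{-\gamma}$. If $\alpha\ne\alpha^*$, then $\mathcal R_N(s)\asymp N^{-\gamma}$.*

## 6 Discussion

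When the mechanism is left unspecified, the smoothness and dimension of the nuisance functions do not determine the minimax rate. The rate also depends on how well the log likelihood ratio can be approximated by Schur multipliers. Smooth outcome models are the easiest for the nuisance functions to imitate. The faster rates for rough models rely on the rough feature being correctly specified, which is more plausible for a jump at a known location than for (3.1) or (5.1).

Several questions remain open. We have not treated unbounded log densities or the boundary case $\tau^2=4\delta(1-\delta)$. For $s>0$, our lower bounds apply to a model involving $u$ only through its submodels that are free of $u$. We also do not know whether the logarithmic gaps in Theorems 3 and 4 can be closed.

## Appendix

### A.1 Properties (S1)–(S3) and proof of Lemma 1

On matrices, $\|\cdot\|_S$ is a norm that dominates every entry. Tensoring the factors shows that it is submultiplicative.

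For (S1), fix $u$ and average $a$ and $b$ over cells, then average over $u$ using convexity. It follows that the norm of a step kernel is the largest norm of its matrices. Balls are closed because cell averages are continuous on $L^2$. The remaining assertions hold for step kernels, with (S3) following from the Cauchy–Schwarz inequality. They pass to the limit because $A^{[m]}\to A$ in $L^2$.

By (S2), a power series satisfies $\|\sum c_kA^k\|_S\le\sum|c_k|\,\|A\|_S^k$.

For Lemma 1, put $w=\sum w_l$, $p_l=w_l/w$, $\bar\pi=\sum p_l\pi_l$ and $\bar q=\sum p_lq_l$. Then

$$W=w\bar\pi\bar q\,(1+D),\qquad D=\sum_lp_l(\pi_l/\bar\pi-1)(q_l/\bar q-1).$$

A random variable in $[a,b]\subset(0,\infty)$ with mean $t$ has variance at most $(b-t)(t-a)$. Its squared coefficient of variation is therefore at most $(b-a)^2/(4ab)$. By (S1), $\|D\|_S\le\lambda$, where

$$\lambda^2=\frac{(1-2\delta)^2}{4\delta(1-\delta)}\cdot\frac{\tau^2}{1-\tau^2}. \tag{A.1}$$

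Condition (A3) is equivalent to $\lambda<1$, so the power series for $(1+D)^{-1}$ and $\log(1+D)$ have bounded norms. The logarithms and reciprocals of $w$, $\bar\pi$ and $\bar q$ have bounded norms by (S1). ∎

### A.2 Proof of Lemma 2

Constants in this proof do not depend on $J$, nor on $c_0$ once it is small. Replace each $A_j$ by $A_j^{[m]}$ for a large $m$, move the differences into $B$, and discard zero terms. Then (2.2) holds with $2c_0$ in place of $c_0$, and $\|B\|_\infty+\sum_j\|A_j\|_S\le Cc_0$.

*Step 1: Gaussian variables.* Put

$$w_j=4(h_j^{-s}\|A_j\|_S)^{1/2},\qquad \Sigma_j=\operatorname{arsinh}\Big\{\frac{e\,(e^{A_j}-1)}{w_j^2h_j^s}\Big\}.$$

Since $\|e^{A_j}-1\|_S\le2\|A_j\|_S$, the argument has norm at most $e/8$. The absolute Taylor coefficients of arsinh are those of arcsin. Hence

$$\|\Sigma_j\|_S\le\arcsin(e/8)<1,\qquad w_j^2h_j^s|\Sigma_j|\le C|A_j|\ \text{ pointwise}. \tag{A.2}$$

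On each dyadic cube $Q$ of side $h_j$, we can thus write $\Sigma_j=a_Q(y)^{\rm T}b_Q(z)$ with step functions $a_Q$ and $b_Q$. After adding two coordinates, we may take their values to be unit vectors.

Let $G_Q$ and $G_Q'$ be standard normal vectors, all independent over $j$ and $Q$. Set $\xi_Q(y)=a_Q(y)^{\rm T}G_Q$. We call scale $j$ *coupled* if $\zeta_Q(z)=b_Q(z)^{\rm T}G_Q$ for all its cubes, and *uncoupled* if $\zeta_Q(z)=b_Q(z)^{\rm T}G_Q'$. The process $\zeta_Q$ has the same law in both cases.

Standard normal variables with correlation $t$ satisfy $E(\sin\xi\sin\zeta)=e^{-1}\sinh t$. Therefore, on $Q$,

$$1+w_j^2h_j^sE\{\sin\xi_Q(y)\sin\zeta_Q(z)\}=\begin{cases}e^{A_j},&\text{if coupled},\\ 1,&\text{if uncoupled}.\end{cases} \tag{A.3}$$

*Step 2: Random nuisance functions.* Let $\psi_Q$ be a rescaled copy of a fixed smooth function with values in $[0,1]$. It equals one on $Q$ and vanishes outside the concentric cube of side $3h_j$. With inner sums over the cubes of scale $j$, define

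$$\tilde\pi=\frac12\prod_j\Big\{1+w_j\sum_Q1_Q(u)\sin\xi_Q(y)\Big\},\qquad \tilde q=\prod_j\Big\{1+w_jh_j^s\sum_Q\psi_Q(u)\sin\zeta_Q(z)\Big\}.$$

Put $v(u)=\int\tilde q\,d\nu$, $q=\tilde q/v$ and $f_U=1$.

Since $\sum w_j\le8c_0$, we have $v\tilde\pi=1/2+O(c_0)$ and $q=1+O(c_0)$ uniformly. For $s>0$, the $j$th factor of $\tilde q$ differs from one by at most $Cw_j$ in Hölder norm. That norm is submultiplicative up to a constant, so $\tilde q$, $v$ and $q$ all differ from one by $O(c_0)$ in Hölder norm.

For a kernel $F$ with $|\log(F/f_{\beta_1})|\le Cc_0$, give one observation the following conditional density, given $U=u$ and the Gaussian variables:

$$\ell=F\tilde\pi\tilde q\quad\text{if }r=1,\qquad \ell=q-\int F\tilde\pi\tilde q\,d\mu\quad\text{if }r=0. \tag{A.4}$$

This density is bounded above and below.

For $0\le j\le J$, let $P_j$ be the law of $N$ conditionally independent observations, averaged over the Gaussian variables, when

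- $F=f_{\beta_1}\exp(A_1+\dots+A_j)$, and
- scales $1,\dots,j$ are uncoupled and the others are coupled.

Let $P_{J+1}$ be the law with $F=f_{\beta_2}e^{-a}$ and all scales uncoupled.

The law $P_0$ is a mixture of laws in our model with parameter $\beta_1$ and mechanism $v\tilde\pi$. The law $P_{J+1}$ is such a mixture with parameter $\beta_2$ and mechanism $v\tilde\pi e^{-a}$. The intermediate laws need not belong to the model.

Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The kernels $F$ of $P_J$ and $P_{J+1}$ differ by the factor $e^B$. Conditioning on the Gaussian variables gives

$$H^2(P_J,P_{J+1})\le CN\|B\|_2^2. \tag{A.5}$$

*Step 3: One scale.* We show that

$$H^2(P_{j-1},P_j)\le CN^2h_j^d\sigma_j^2. \tag{A.6}$$

Condition on $U_1,\dots,U_N$ and on the Gaussian variables of the other scales. These have the same joint law under $P_{j-1}$ and $P_j$. Join $i$ and $i'$ if $|U_i-U_{i'}|_\infty\le3h_j$. Different components of this graph involve disjoint sets of cubes, so they are conditionally independent under both laws.

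An isolated observation has the same law in both cases. Indeed, (A.3) shows that the mean of $F\tilde\pi\tilde q$ is unchanged. The mean of $q$ is also unchanged, because $q$ involves only the processes $\zeta_Q$.

Now take a component of size $k\ge2$. Its density is the mean of $\Phi=\prod_i\ell_i$. Let $\mu_i$ be the point mass at $y_i$ if $r_i=1$, and let $\mu_i=\mu$ otherwise. Let $\nu_i$ be the sum of $\nu$ and the point mass at $z_i$.

Regard $\Phi$ as a function of the finitely many values $\xi_Q(I)$ and $\zeta_Q(I')$ on cells $I\subset\mathcal Y$ and $I'\subset\mathcal Z$. By (A.4), differentiating $\ell_i$ in $\xi_Q(I)$ contributes a factor at most $Cw_j1_Q(U_i)\mu_i(I)$. Differentiating in $\zeta_Q(I')$ contributes at most $Cw_jh_j^s\nu_i(I')$, where the summand $\nu$ accounts for $v$. Thus

$$\Big|\frac{\partial^2\Phi}{\partial\xi_Q(I)\,\partial\zeta_Q(I')}\Big|\le C^kw_j^2h_j^s\sum_{i,i'}1_Q(U_i)\mu_i(I)\nu_{i'}(I').$$

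We use the Gaussian interpolation formula (Vershynin, 2018, Section 7.2). If $E_t$ denotes expectation for a centered Gaussian vector with covariance $(1-t)\Omega_0+t\Omega_1$, and $\Phi$ is smooth with bounded derivatives, then

$$E_1\Phi-E_0\Phi=\frac12\int_0^1\sum_{a,b}(\Omega_1-\Omega_0)_{ab}\,E_t(\partial_a\partial_b\Phi)\,dt.$$

Uncoupling changes only the cross covariances $\Sigma_j$. By (A.2), it changes the density of the component by at most

$$C^k\sum_{i,i'}\iint|A_j(y,U_i,z)|\,d\mu_i(y)\,d\nu_{i'}(z). \tag{A.7}$$

Multiplying $F$ by $e^{A_j}$ changes $\ell_i$ by at most $C\int|A_j(y,U_i,z_i)|\,d\mu_i(y)$, so its effect is also bounded by (A.7).

The dominating measure of the component has mass $2^k$. Given the $r_i$, it is a product of copies of $\mu$ and $\nu$. Jensen's inequality therefore bounds the $L^2$ norm of (A.7) by $C^k\sigma_j$. Both densities exceed $C^{-k}$, so the squared Hellinger distance for the component is at most $C^k\sigma_j^2$.

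By counting spanning trees, the expected number of components of size $k$ is at most

$$\binom Nkk^{k-2}(6h_j)^{d(k-1)}\le(eN)^k(6h_j)^{d(k-1)}.$$

The quantity $H^2$ is subadditive over independent components. Since $Nh_j^d\le c_0$, summing the geometric series over $k\ge2$ gives (A.6).

*Step 4: Conclusion.* By (A.5), (A.6) and the triangle inequality, $H(P_0,P_{J+1})\le Cc_0\le1/2$. The total variation distance is then at most $1/2$. For any estimator, the Bayes risks under $P_0$ and $P_{J+1}$ therefore sum to at least $|\beta_1-\beta_2|/2$. ∎

### A.3 Proof of Theorem 1

By (S1), $\|\kappa_\beta-\kappa_{\beta'}\|_S\le|\beta-\beta'|\,\|T\|_\infty$.

*Lower bound.* Choose $A$ with $\|A\|_S+N^{1/2}\|T-A\|_2\le2\Gamma_N$. Take $\beta_1=0$ and $\beta_2=\epsilon=c/\Gamma_N$, so that $\Lambda=\epsilon T-\kappa_\epsilon$. Apply Lemma 2 with $a=0$ and the single term $A_1=(\epsilon A-\kappa_\epsilon)^{[m]}$. Since $s=0$, condition (2.2) holds if we take $c$ small, then $m$ large, then $h_1$ small.

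*Upper bound.* We first show that, for a constant $k_0$,

$$\eta_{kl}\ge c|k-l|N^{-1/2}\qquad\text{whenever }|k-l|\ge k_0. \tag{A.8}$$

Let $b_1$ and $b_2$ be the midpoints of $I_k$ and $I_l$, and put $\Delta=b_2-b_1$. Since $J\ge2$, we have $|\Delta|\Gamma_N\ge|k-l|$.

For $\beta\in I_k$, write $f_\beta=f_{b_1}\exp(\theta\Delta T+\varphi)$, where $|\theta|\le1/k_0$ and $\varphi=\kappa_{b_1}-\kappa_\beta$ satisfies $\|\varphi\|_S\le2\|T\|_\infty/k_0$. Any $M_1\in\mathcal C_k$ is therefore of the form $f_{b_1}\exp\{\Phi_1(\Delta T)\}$, with

$$\Phi_1(G)=\log\sum_mp_m\pi_mf_{X,m}\exp(\theta_mG+\varphi_m)$$

for some probability weights $p_m$. In the same way, any $M_2\in\mathcal C_l$ equals $f_{b_2}\exp\{\Phi_2(\Delta T)\}$. Define

$$\Psi(G)=\Phi_1(G)-\Phi_2(G)+\kappa_{b_2}-\kappa_{b_1},$$

so that $\log(M_2/M_1)=\Delta T-\Psi(\Delta T)$.

With $W=\sum_mp_m\pi_mf_{X,m}$, we have

$$\Phi_1(G)=\log W+\log\Big[1+W^{-1}\sum_mp_m\pi_mf_{X,m}\{e^{\theta_mG+\varphi_m}-1\}\Big].$$

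Let $C_1$ be the bound from Lemma 1, and put $\varrho=2C_1+2+2\|T\|_\infty$. Choose $k_0\ge2\varrho$ so large that the term added to one has Schur norm at most $1/2$ whenever $\|G\|_S\le\varrho$. Then $\|\Phi_1(G)\|_S\le C_1+1$, and likewise for $\Phi_2$. Hence $\Psi$ maps the ball of radius $\varrho$ into itself.

The map $\Psi$ acts pointwise, with Lipschitz constant at most $2/k_0\le1/2$. Its iterates from zero converge uniformly to a fixed point $A$, and $\|A\|_S\le\varrho$ by (S2). Moreover, pointwise,

$$|\Delta T-A|\le2|\Delta T-\Psi(\Delta T)|\le C|M_1-M_2|.$$

Consequently $|k-l|\le|\Delta|\Gamma_N\le\varrho+CN^{1/2}\|M_1-M_2\|_2$, which proves (A.8).

The hyperplanes in Step 2 exist: take as normal the direction of the point of least norm in the closure of $\mathcal C_l-\mathcal C_k$. Each batch average has variance at most $C/N$.

Suppose that $\beta\in I_k$ and $|k-l|\ge k_0$. By (A.8) and Chebyshev's inequality, a batch votes for $l$ with probability at most $C|k-l|^{-2}$. Thus $l$ defeats $k$ with probability at most $C|k-l|^{-4}$, and

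$$ED_k\le k_0+C\sum_{l\ne k}|k-l|^{-3}\le C.$$

Every pair has a winner, so the selected index satisfies $|\widehat k-k|\le\max(D_k,D_{\widehat k})=D_k$. The risk is therefore at most $C/J\le C/\Gamma_N$. ∎

### A.4 Proof of Corollary 1

We have $\Gamma_N\le\|T\|_S$. If $\Gamma_N$ is bounded, then $T$ is an $L^2$ limit of kernels with bounded Schur norm, and $\|T\|_S<\infty$ by (S2). This proves (i). Taking $A=T^{[m]}$ and letting $m$ grow shows that $\Gamma_N=o(N^{1/2})$, which proves (ii).

The finite case of (iii) is (S1). Suppose that $T$ is $\alpha$-Hölder in $y$. Divide an interval containing $\mathcal Y$ into $2^k$ equal pieces, and average $T$ over each piece with respect to $\mu$. Successive differences of these averages give, by (S1),

$$T=\sum_{k\ge0}T_k,\qquad\|T_k\|_\infty\le C2^{-\alpha k},\qquad\|T_k\|_S\le C2^{(1/2-\alpha)k}. \tag{A.9}$$

The Schur norms are summable if $\alpha>1/2$, which completes (iii).

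For (3.1), truncating (A.9) at $2^k\asymp N$ gives $\Gamma_N\le CN^{1/2-\alpha}$. For the reverse bound, let $g=\cos(2^kyz)$. Plancherel's theorem gives $\|g\|_{\rm op}\le C2^{-k/2}$. For $t>0$ we have $|\iint\cos(tyz)\,dy\,dz|\le2/t$ on $[1,2]^2$, so $\langle g,T\rangle=2^{-\alpha k-1}+O(2^{-k})$. By (S3), for all large $k$ and every $A$,

$$c\,2^{-\alpha k}\le2^{-k/2}\|A\|_S+\|T-A\|_2. \tag{A.10}$$

Taking $2^k\asymp N$ gives $\Gamma_N\ge cN^{1/2-\alpha}$, which proves (iv). ∎

### A.5 Proof of Theorem 2

Here $\lambda>1$ in (A.1). The bound on the coefficient of variation in Appendix A.1 is attained by the law on $\{a,b\}$ that gives $b$ probability $a/(a+b)$. Equip $\mathcal Y_n=\{\delta,1-\delta\}^n$ and $\mathcal Z_n=\{1-\tau,1+\tau\}^n$ with products of these laws, and put $W_n(y,z)=n^{-1}\sum_iy_iz_i$.

We first show that $\sup_n\|\log W_n\|_S=\infty$. Let $\hat y_i$ and $\hat z_i$ be the standardized coordinates. For fixed $m$, the kernel $g=\sum_{|I|=m}\prod_{i\in I}\hat y_i\hat z_i$ has operator norm one, by orthonormality. By symmetry,

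$$\langle g,\log W_n\rangle=\binom nmE\Big(\log W_n\prod_{i\le m}\hat y_i\hat z_i\Big).$$

Expand the logarithm to order $m$ around $W'=n^{-1}\sum_{i>m}y_iz_i$. The remainder is $O(n^{-m-1})$. Any monomial that omits an index $i\le m$ contributes zero. The only remaining term is

$$(-1)^{m-1}(m-1)!\,(nW')^{-m}\prod_{i\le m}y_iz_i .$$

By the law of large numbers, $|\langle g,\log W_n\rangle|\to\lambda^m/m$. This is unbounded in $m$, so the claim follows from (S3).

Now form the disjoint unions $\mathcal Y=\{+,-\}\cup\bigcup_n\mathcal Y_n$ and $\mathcal Z=\{*\}\cup\bigcup_n\mathcal Z_n$, coded as sets of integers. Let $\mu$ and $\nu$ charge every point, with $\nu(*)=1/2$.

Draw independent indices $i_n$, uniform on $\{1,\dots,n\}$. Define a random pair $(\pi,q)$ as follows:

- $\pi(y)=y_{i_n}$ on $\mathcal Y_n$, with $\pi(+)=1-\delta$ and $\pi(-)=\delta$;
- $q(z)=z_{i_n}$ on $\mathcal Z_n$, with $q(*)$ determined by $\int q\,d\nu=1$.

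Then $q(*)\in[1-\tau,1+\tau]$, so (A2) holds. Put $\bar q=Eq$ and

$$T(y,z)=\log\big[2E\{\pi(y)q(z)\}/\bar q(z)\big].$$

This function is bounded. On $\mathcal Y_n\times\mathcal Z_n$ it equals $\log W_n$ plus a constant that does not depend on $n$. Since $T^{[m]}\to T$ pointwise, $\|T\|_S$ dominates the norm of every finite submatrix, so $\|T\|_S=\infty$.

Let $f_0$ be a small positive constant off $\{+,-\}$. For each $z$, choose its masses at $+$ and $-$ so that $\int f_0\,d\mu=\int f_0e^Td\mu=1$. The values of $e^T$ at these points are $2(1-\delta)$ and $2\delta$, so the two equations have a solution close to $(1/2,1/2)$. Thus $\log f_0$ is bounded and $f_1=f_0e^T$.

Under $\beta=0$, let $U$ be uniform and use independent copies of $(\pi,q)$ on the dyadic cubes of side $h$. Given that no two $U_i$ share a cube, the observations are independent. Each has conditional density $f_0E(\pi q)=f_1\bar q/2$ at $r=1$, and $\bar q/2$ at $r=0$.

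This is also their conditional law under $\beta=1$, $\pi=1/2$ and $q=\bar q$. The total variation distance is therefore at most $N^2h^d$. Letting $h\to0$ gives $\mathcal R_N(0)\ge1/2$. ∎

### A.6 Proof of Theorem 3

*Part (i).* First let $s>0$ and $\|g\|_2=1$. A summand of (4.2) has second moment at most $Ch^{-d}$. Its conditional mean given either observation has second moment at most $C$, by the Cauchy–Schwarz inequality and $\int|K_h(u,u')|\,du'\le C$. By the Hoeffding decomposition, the variance of (4.2) is at most

$$C(n^{-1}+n^{-2}h^{-d}). \tag{A.11}$$

For $h\le n^{-1/d}$, this is at most $Cn^{-2}h^{-d}$.

Elements of the hulls for $\beta_1$ and $\beta_2$ have the form $M_k=f_{\beta_k}(V_k+V_k')$, $k=1,2$. Here $V_k$ is a convex combination of functions $\pi(y,u)f_X(u,z)f_X(u,z')$. The function $V_k'$ is the same combination with the last factor replaced by $(f_h-f_X)(u,z')$.

The function $V_k$ is symmetric in $(z,z')$. If either of these two arguments is fixed, then $\|1/V_k\|_S\le C$ by Lemma 1, and $\|V_k'\|_S\le Ch^s$ by (S1). Hence, for large $n$,

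$$G=\log(1+V_1'/V_1)-\log(1+V_2'/V_2)$$

has Schur norm at most $Ch^s$ when either argument is fixed. The log likelihood ratio satisfies

$$\Lambda(y,u,z)=\log(V_1/V_2)+G+\log(M_2/M_1).$$

Subtract the same identity with $z$ and $z'$ exchanged, and integrate over $z'$. The symmetric term cancels. We obtain $\Lambda^\circ=A+B$ with $\|A\|_S\le Ch^s$ and $\|B\|_2\le C\|M_1-M_2\|_2$.

Let $\eta$ be the distance between the hulls at the bandwidth chosen in Step 2. Then $C_*/2\le C+Cnh^{d/2}\eta$. For large $C_*$, this gives

$$\eta\ge cC_*n^{-1}h^{-d/2}\ge cC_*n^{-1/2}.$$

For $s=0$, write $M_k=f_{\beta_k}W_k$, so that $\Lambda=\log W_1-\log W_2+\log(M_2/M_1)$. Lemma 1 gives $\eta\ge cC_*n^{-1/2}$, and the batch variance is at most $C/n$.

Let $\beta^*$ be a net point nearest the truth. The true function $M$ is within $C/N\le\eta/4$ of the hull for $\beta^*$. For large $C_*$, Chebyshev's inequality shows that each batch votes against $\beta^*$ with probability at most $1/4$. By Hoeffding's inequality, $\beta^*$ wins all its comparisons except with probability $CN^pe^{-m/8}\le C/N$.

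On that event, any other undefeated point was not compared with $\beta^*$. It therefore lies within $\omega_n(C_*)$ of $\beta^*$. This proves (i).

*Part (ii).* Suppose that $\rho_N(\Lambda)\le t$, and put $a=\int\Lambda\,d\nu$.

If $s=0$, the largest $h$ in (4.1) yields $A$ with $\|A\|_S+N^{1/2}\|\Lambda^\circ-A\|_2\le Ct$. For a small constant $t$, Lemma 2 applies with $A_1=A^{[m]}$, $m$ large and $h_1$ small.

If $s>0$, let $h_0$ be the largest dyadic number with $Nh_0^d\le c_0$, and put $h_j=2^{-j}h_0$. Let $J\ge0$ be the least integer with $h_J^s\le N^{-1/2}$, so that $J\le C\log N$. Choose kernels $G_j$ with

$$h_j^{-s}\|G_j\|_S+Nh_j^{d/2}\|\Lambda^\circ-G_j\|_2\le2t.$$

Since $\Lambda$ is free of $u$, averaging over $u$ lets us take each $G_j$ free of $u$.

Set $A_j=G_{j-1}-G_j$ for $1\le j\le J$, and $B=\Lambda^\circ-G_0+G_J$. Each of $h_j^{-s}\|A_j\|_S$, $Nh_j^{d/2}\sigma_j$ and $N^{1/2}\|B\|_2$ is at most $Ct$. For $t\le1$, the left side of (2.2) is thus at most $Ct^{1/2}\log N$. Lemma 2 applies with $t=c/\log^2N$. ∎

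### A.7 Proof of Theorem 4

For the lower bounds, we apply Lemma 2 with $\beta_1=0$, $\beta_2=\epsilon$ and $a=0$.

*Part (i).* Fix $t>0$, and take $\epsilon=tN^{-1/2}$, $A_1=\epsilon T^{[m]}-\kappa_\epsilon$ and $h_1\asymp N^{-2/(2s+d)}$. Then $N^{1/2}\|B\|_2=t\|T-T^{[m]}\|_2\le c_0/2$ for a large fixed $m$. Since $s<d/2$, the other terms in (2.2) tend to zero, as does $Nh_1^d$. Hence $\liminf N^{1/2}\mathcal R_N(s)\ge t/4$ for every $t$.

*Part (ii).* We use only the decomposition (A.9), with terms free of $u$. Let $h_k$ be the largest dyadic number not exceeding $(2^{k/2}/N)^{2/(2s+d)}$. Let $J$ be the largest $k$ with $Nh_k^d\le c_0$, so that $2^J\asymp N^{1-2s/d}$.

Take $A_0=\epsilon T_0-\kappa_\epsilon$, $A_k=\epsilon T_k$ for $1\le k\le J$, and $B=\epsilon\sum_{k>J}T_k$. Then

$$h_k^{-s}\|A_k\|_S+Nh_k^{d/2}\sigma_k\le C\epsilon N^{2s/(2s+d)}2^{(\alpha^*-\alpha)k},\qquad N^{1/2}\|B\|_2\le C\epsilon N^{1/2-\alpha(1-2s/d)}.$$

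Since $2s/(2s+d)+\alpha^*(1-2s/d)=1/2$, all these quantities are at most $C\epsilon N^\gamma$.

If $\alpha\ne\alpha^*$, the sums in (2.2) are bounded by geometric series, and $\epsilon=cN^{-\gamma}$ is allowed. If $\alpha=\alpha^*$, there are $O(\log N)$ terms, and $\epsilon=cN^{-\gamma}/\log^2N$ is allowed.

*Part (iii).* For parameters differing by $\epsilon$, the kernel $\Lambda^\circ-\epsilon T$ is the sum of a function of $y$ and a function of $z$, both $O(|\epsilon|)$. Its Schur norm is therefore at most $C|\epsilon|$. Since $\alpha<1/2$, (A.10) gives, for all large $k$ and every $A$,

$$c|\epsilon|2^{-\alpha k}\le2^{-k/2}\|A\|_S+\|\Lambda^\circ-A\|_2.$$

The choices (5.2), with dyadic $h\le N^{-1/d}$, satisfy

$$2^{\alpha k}\big(h^s2^{-k/2}+N^{-1/2}+N^{-1}h^{-d/2}\big)\le CN^{-\gamma}. \tag{A.12}$$

Hence $\rho_N(\Lambda)\ge c|\epsilon|N^\gamma$, and Theorem 3(i) gives the result. ∎

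### A.8 Proof of Theorem 5

Write $1(y>z)=\sum_{k\ge1}T_k$, where $T_k$ indicates that $y>z$ and that their binary digits first differ at position $k$. By (S1), $\|T_k\|_S\le1$. The remainder after $m$ terms has $L^2$ norm at most $2^{-m/2}$. Thus $\Gamma_N\le\log_2N+2$, and Theorem 1 gives the lower bound.

For the upper bound, put $g(y,z)=1(|y-z|>1/N)/(y-z)$. Its operator norm is bounded uniformly in $N$, because its Fourier multiplier has modulus $2|\int_x^\infty t^{-1}\sin t\,dt|$ for some $x\ge0$. For each $u$, both $\pi(\cdot,u)$ and $f_X(u,\cdot)e^{-\kappa_\beta(u,\cdot)}$ are bounded. Therefore

$$|e^{-\beta}ES_+-ES_-|=\Big|\iiint g(y,z)\pi(y,u)f_X(u,z)e^{-\kappa_\beta(u,z)}\,dy\,dz\,du\Big|\le C.$$

We also have $ES_+\ge c\log N$ and $\operatorname{var}(S_\pm)\le CN^{-1}\int_{1/N}^1t^{-2}dt\le C$. By the minimizing property,

$$|e^{-\widehat\beta_{\rm jump}}-e^{-\beta}|\,ES_+\le2|e^{-\beta}S_+-S_-|+e\,|S_+-ES_+|.$$

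The right side has bounded expectation, so the risk is at most $C/\log N$. ∎

### A.9 Proof of Theorem 6

By (S1), $\|H_k\|_S\le2^{k/2}$. Thus (A.9) holds, and the proof of Theorem 4(ii) gives the lower bound.

For fixed $z$, the $H_k$ are independent uniform signs under $\mu$, so $\kappa_\beta$ is a constant. Orthogonality of the Hadamard matrix gives $\|H_k\|_{\rm op}=2^{-k/2}$. Suppose that $G(y,z)$ does not involve the $k$th blocks of digits. Fixing all other digits gives

$$\Big|\iint a(y)b(z)G(y,z)H_k(y,z)\,dy\,dz\Big|\le2^{-k/2}\|a\|_\infty\|b\|_\infty\|G\|_\infty. \tag{A.13}$$

Put $\theta=\beta-b$ and $t=2^{-\alpha k}$. Then

$$E\Psi_N(b)=e^{-\kappa_\beta}\int\pi(y,u)f_X(u,z)f_h(u,z')e^{\theta T(y,z)}\{H_k(y,z)-H_k(y,z')\}.$$

For large $N$ we have $c\le f_h\le C$ and $|f_h-f_X|\le Ch^s$. Both statements also hold for $s=0$ with $K_h\equiv1$. With $G=e^{\theta(T-tH_k)}$, write

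$$e^{\theta T}=1+\{G\cosh(\theta t)-1\}+G\sinh(\theta t)H_k .$$

We treat the three terms in turn.

1. The first contributes zero if $f_h$ is replaced by $f_X$, by antisymmetry in $(z,z')$. By (A.13), its contribution is therefore $O(h^s2^{-k/2})$.
2. The second is $O(|\theta|)$ and does not involve the $k$th blocks. Apply (A.13) in $(y,z)$ to the part with $H_k(y,z)$. Apply it in $(y,z')$, with $z$ fixed, to the other part. The contribution is $O(|\theta|2^{-k/2})$.
3. The third contributes $\sinh(\theta t)$ times an integral of $1-H_k(y,z)H_k(y,z')$ against a weight bounded below. This integrand is nonnegative, and its unweighted integral is $1-2^{-k}\ge1/2$. The contribution has absolute value at least $c|\theta|t$.

Since $\alpha<1/2$, for all large $k$ we obtain

$$|E\Psi_N(b)|\ge c|\beta-b|2^{-\alpha k}-Ch^s2^{-k/2},\qquad|E\Psi_N(\beta)|\le Ch^s2^{-k/2}.$$

Let $\xi(b)=\Psi_N(b)-E\Psi_N(b)$. We have $\sup_b|\xi(b)|\le|\xi(0)|+\int_{-1}^1|\xi'(b)|\,db$. Both $\Psi_N$ and its derivative are statistics of the form (4.2) with bounded $g$. By (A.11),

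$$E\sup_b|\xi(b)|\le C(N^{-1/2}+N^{-1}h^{-d/2}).$$

Finally, $|\Psi_N(\widehat\beta_{\rm sign})|\le|\Psi_N(\beta)|$. Combining these bounds with (A.12), which also holds for $s=0$ and $h=1$, gives

$$E|\widehat\beta_{\rm sign}-\beta|\le C2^{\alpha k}\big(h^s2^{-k/2}+N^{-1/2}+N^{-1}h^{-d/2}\big)\le CN^{-\gamma}.\qquad∎$$

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65, 181–237.

Chor, B. and Goldreich, O. (1988). Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.* 17, 230–261.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19, 633–667.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

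Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.

Krivine, J.-L. (1979). Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.* 31, 16–30.

Kwapień, S. and Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Math.* 34, 43–68.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1, 38–53.

Liang, K.-Y. and Qin, J. (2000). Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. *J. R. Stat. Soc. B* 62, 773–786.

Linial, N. and Shraibman, A. (2009). Lower bounds in communication complexity based on factorization norms. *Random Structures Algorithms* 34, 368–394.

Miao, W. and Tchetgen Tchetgen, E. J. (2016). On varieties of doubly robust estimators under missingness not at random with a shadow variable. *Biometrika* 103, 475–482.

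Nikolski, N. (1999). In search of the invisible spectrum. *Ann. Inst. Fourier* 49, 1925–1998.

Pisier, G. (2012). Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.* 49, 237–323.

Robins, J. M., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16, 285–319.

Robins, J. M., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3, 1305–1321.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48, 1514–1538.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* 48, 3589–3618.

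Tang, G., Little, R. J. A. and Raghunathan, T. E. (2003). Analysis of multivariate missing data with nonignorable nonresponse. *Biometrika* 90, 747–764.

Tsirelson, B. S. (1987). Quantum analogues of the Bell inequalities. The case of two spatially separated domains. *J. Soviet Math.* 36, 557–570.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, S., Shao, J. and Kim, J. K. (2014). An instrumental variable approach for identification and estimation with nonignorable nonresponse. *Statist. Sinica* 24, 1097–1116.

Zhao, J. and Ma, Y. (2019). A versatile estimation procedure without estimating the nonignorable missingness mechanism. arXiv:1907.03682.

Zhao, J. and Shao, J. (2015). Semiparametric pseudo-likelihoods in generalized linear models with nonignorable missing data. *J. Amer. Statist. Assoc.* 110, 1577–1590.
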